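# Robust Subspace Tracking with Missing Data and Outliers: A Short Proof of the Performance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust subspace tracking estimates a low-dimensional subspace from a stream of incomplete and corrupted vectors. Thanh, Dung, Trung and Abed-Meraim proposed the PETRELS-ADMM algorithm for this task, and their main theorem says that it converges to a stationary point of the expected loss. This report gives a short proof for the iteration they analyze: almost surely, the expected loss converges and every limit point of the estimates is stationary. The proof combines one deterministic inequality with two textbook facts of probability. It needs no empirical process theory, no strong convexity, no uniqueness of minimizers and no $\mathcal O(1/t)$ bound on the increments. Three examples show that more literal readings of the theorem are false.

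**Index Terms**

Robust subspace tracking, online robust PCA, missing data, outliers, stochastic majorization-minimization, almost sure convergence.

## I. Introduction

Many streams in signal processing lie close to a subspace of small dimension. When entries are missing or corrupted, a natural way to learn this subspace is to alternate two steps. Each new sample is fitted once with the current estimate, and the estimate is then refitted to all samples. PETRELS-ADMM [1], which builds on PETRELS [2], is of this kind. Old samples are never fitted again, so the algorithm minimizes a surrogate of the loss. A convergence proof must show that this makes no difference in the limit.

### A. Related Works

The standard argument is due to Mairal, Bach, Ponce and Sapiro [3]. It has five steps:

1. Bound the empirical process by Donsker's theorem.
2. Show that the optimal surrogate value is a quasi-martingale.
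3. Derive $\mathcal O(1/t)$ increments from strong convexity.
4. Close the gap between surrogate and loss with a lemma on slowly varying sequences.
5. Compare gradients at a limit point.

The argument was adapted to online robust PCA in [4], [5], and [1] follows this line. Its most streamlined versions known to us are those of Mairal [6] and of Razaviyayn, Sanjabi and Luo [7]. Lyu [8] weakens strong convexity by adding a proximal term or a trust region to the algorithm. A second route, used for online EM [9] and recently in [10], invokes a general theorem of stochastic approximation.

These results do not apply under the assumptions of [1] alone (Table I). Strong convexity is asserted in [1, Proposition 3], but Example 1 below shows that it can fail. Moreover, the analysis in [1] ends with convergence of function values and does not carry out step 5.

TABLE I: Convergence proofs for online surrogate minimization

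| Analysis | Surrogate | Loss | Main tools |
|---|---|---|---|
| [3]–[5] | strongly convex | unique inner minimizer | steps 1–5 |
| [6], [7] | strongly convex | smooth surrogate error | steps 1–5 |
| [9], [10] | unique, smoothly varying minimizer | $C^1$, nowhere dense critical values | stochastic approximation theorem |
| [1] | strong convexity asserted | uniqueness asserted | a version of steps 1–4 |
| This report | convex quadratic, possibly degenerate | no further condition | inequality (11), Propositions 1 and 2 |

### B. Contributions

- We replace steps 1–4 by a direct proof that the expected loss $f(\mathbf U_t)$ converges. Up to noise, $f(\mathbf U_t)$ is at most its own average over any preceding window of time. Once it has been low for a while, it therefore cannot rise again. The empirical loss never enters.
- Of the assumptions in [1], we use only independence and boundedness. We add no hypothesis of curvature, uniqueness or smoothness.

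Several ingredients are borrowed. Inequality (11) is a windowed form of the fact that follow-the-regularized-leader has nonnegative regret [11], [12], and the underlying one-step comparison appears in [3]. Placing the noise in a finite-dimensional space, and tracking $f$ itself, are customary for online EM [9]. Lemma 2 is a qualitative relative of the leverage estimates of least-squares theory [13]. The last step is step 5 of [3], [6], [7]. We have not seen elsewhere the argument of Lemma 3, which restarts the average at an arbitrary time and thereby removes the need for strong convexity.

### C. Report organization

Sections II and III fix the problem, the algorithm and the scope of the theorem. Section IV states the results, Section V gives the examples, and Section VI concludes. The complete proof of the theorem is in Appendices VII-A to VII-E.

### D. Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, with inner product $\langle\cdot,\cdot\rangle$. The data are $\mathbf z_1,\mathbf z_2,\dots$. The conditional expectation $\mathbb E_t$ integrates over $\mathbf z_{t+1},\mathbf z_{t+2},\dots$ with $\mathbf z_1,\dots,\mathbf z_t$ held fixed. The letter $c$ denotes deterministic constants that do not depend on any time index.

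## II. Problem Formulation

### A. Robust Subspace Tracking

At time $t$ we receive $\mathbf z_t=(\mathbf P_t,\mathbf x_t)$, where $\mathbf P_t$ is a diagonal $0/1$ mask and

$$\mathbf x_t=\mathbf P_t(\text{low-rank signal}+\text{noise}+\text{sparse outliers})\in\mathbb R^n. \tag{1}$$

Fix $\rho>0$ and a nonempty set $\mathcal Y\subseteq\mathbb R^r\times\mathbb R^n$ of admissible coefficients and outliers. In [1], $\mathcal Y$ is either the whole space or a bounded product $\mathcal W\times\mathcal S$. For $\mathbf U\in\mathbb R^{n\times r}$, put

$$\tilde\ell(\mathbf U,\mathbf z,\mathbf w,\mathbf s)=\|\mathbf P(\mathbf U\mathbf w+\mathbf s-\mathbf x)\|^2+\rho\|\mathbf s\|_1,\qquad \ell(\mathbf U,\mathbf z)=\inf_{(\mathbf w,\mathbf s)\in\mathcal Y}\tilde\ell(\mathbf U,\mathbf z,\mathbf w,\mathbf s). \tag{2}$$

The expected and empirical losses are

$$f(\mathbf U)=\mathbb E[\ell(\mathbf U,\mathbf z_1)],\qquad f_t(\mathbf U)=\frac1t\sum_{i=1}^t\ell(\mathbf U,\mathbf z_i). \tag{3}$$

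Past estimates $(\mathbf w_i,\mathbf s_i)$ define the surrogate

$$g_t(\mathbf U)=\frac1t\sum_{i=1}^t\tilde\ell(\mathbf U,\mathbf z_i,\mathbf w_i,\mathbf s_i). \tag{4}$$

The subspace estimates $\mathbf U_t$ are sought in a closed convex set $\mathcal C\subseteq\mathbb R^{n\times r}$, possibly the whole space.

**Definition 1** (Stationary point): A point $\mathbf V\in\mathcal C$ is *stationary* if some matrix $\boldsymbol\Gamma$ satisfies

$$\begin{aligned}&f(\mathbf U)\le f(\mathbf V)+\langle\boldsymbol\Gamma,\mathbf U-\mathbf V\rangle+o(\|\mathbf U-\mathbf V\|)&&\text{as }\mathbf U\to\mathbf V\text{ in }\mathbb R^{n\times r},\\&\langle\boldsymbol\Gamma,\mathbf U-\mathbf V\rangle\ge0&&\text{for all }\mathbf U\in\mathcal C.\end{aligned}\tag{5}$$

### B. Discussion

Three points fix the meaning of the theorem.

First, if $f$ is differentiable at $\mathbf V$, then (5) forces $\boldsymbol\Gamma=\nabla f(\mathbf V)$. It is then the usual first-order condition, and it gives $\nabla f(\mathbf V)=\mathbf 0$ in the interior of $\mathcal C$. If $f$ is only locally Lipschitz, (5) implies Clarke stationarity.

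Second, as in [3], [7], convergence to a stationary point means that the distance to the set of stationary points tends to zero. A single limit need not exist (Example 1).

Third, the forgetting factor is $\lambda=1$, as in the definition of $f$ in [1, Eq. (4)]. For a fixed $\lambda<1$ the theorem is false (Example 2).

### C. Assumptions

**(A-1)** The samples $\mathbf z_t$ are i.i.d., and $\|\mathbf x_t\|\le c$.

**(A-2)** All estimates $\mathbf U_t$ lie in a fixed closed ball $\mathcal B$ of positive radius.

**(A-3)** The coefficients satisfy $\|\mathbf w_t\|\le c$.

**(A-4)** The outlier estimates satisfy $\|\mathbf s_t\|\le c$.

These are weakened forms of the four assumptions of [1], where the masks are implicitly sampled together with the data. We do not need its bound on the condition number, its lower bound on the coefficients, or slow variation of the subspace.

## III. The PETRELS-ADMM Algorithm

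Both stages are defined in [1] as minimizations, and its analysis treats their outputs as minimizers. We do the same. The initial point $\mathbf U_0$ is fixed, and ties may be broken by any measurable rule based on the data seen so far.

### A. Outlier Detection

The first stage computes

$$(\mathbf w_t,\mathbf s_t)\in\operatorname*{argmin}_{(\mathbf w,\mathbf s)\in\mathcal Y}\tilde\ell(\mathbf U_{t-1},\mathbf z_t,\mathbf w,\mathbf s). \tag{6}$$

In [1] an ADMM loop is used for this purpose. Like [3] and [7], we do not analyze the inner solver. Any solver with accuracy $\mathcal O(t^{-1/2})$ suffices (Corollary 2).

### B. Subspace Estimation

For a convex penalty $R:\mathbb R^{n\times r}\to[0,\infty)$, the second stage computes

$$\mathbf U_t\in\operatorname*{argmin}_{\mathbf U\in\mathcal C}\ g_t(\mathbf U)+\frac1tR(\mathbf U). \tag{7}$$

This covers the row constraints of [1], with $R=0$. It also covers the unconstrained update with the penalty $R=\frac\alpha2\|\cdot\|_{2,\infty}^2$ of [1], where $\|\cdot\|_{2,\infty}$ is the largest row norm. Finally, it covers the PETRELS recursion for the rows $\mathbf u^m$ of $\mathbf U$, started from $\mathbf H_0^m=\alpha\mathbf I$ with $\alpha>0$:

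$$\begin{aligned}\mathbf H_t^m&=\mathbf H_{t-1}^m+\mathbf P_t(m,m)\,\mathbf w_t\mathbf w_t^T,\\ \mathbf u_t^m&=\mathbf u_{t-1}^m+\mathbf P_t(m,m)\big(\mathbf x_t(m)-\mathbf s_t(m)-\mathbf w_t^T\mathbf u_{t-1}^m\big)(\mathbf H_t^m)^{-1}\mathbf w_t.\end{aligned}\tag{8}$$

Indeed, take $\mathcal C=\mathbb R^{n\times r}$ and $R(\mathbf U)=\alpha\|\mathbf U-\mathbf U_0\|^2$. By induction, (8) is a full Newton step for the quadratic $tg_t+R$, so it returns the minimizer.

The pseudocode of [1] departs from the analyzed iteration in two ways. It deletes flagged entries and rescales the others, instead of subtracting $\mathbf s_t$; with this change the theorem is false (Example 3). It also allows a damped step, which does not minimize the surrogate and about which we claim nothing.

The pseudocode never imposes the condition-number bound of [1], so we regard that bound as an assumption on the iterates. If it is imposed as a nonconvex constraint instead, we obtain only the weaker Corollary 2(c).

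## IV. Theoretical Analysis

**Theorem 1.** *(Convergence of PETRELS-ADMM): Let $\{\mathbf U_t\}$ be generated by (6) and (7) under (A-1)–(A-4). Almost surely, $f(\mathbf U_t)$ converges and every limit point of $\{\mathbf U_t\}$ is stationary. In particular, the distance from $\mathbf U_t$ to the set of stationary points tends to zero.*

*Proof Sketch.* Lemmas 1 and 2 give the convergence of $f(\mathbf U_t)$ in Lemma 3. A limit of the surrogates then lies above $f$, touches it at the limit point, and is minimized there. See Appendix VII-E. □

We work with the centered terms of the surrogate and their conditional means,

$$h_t(\mathbf U)=\tilde\ell(\mathbf U,\mathbf z_t,\mathbf w_t,\mathbf s_t)-\tilde\ell(\mathbf U_{t-1},\mathbf z_t,\mathbf w_t,\mathbf s_t),\qquad \bar h_t=\mathbb E_{t-1}[h_t]. \tag{9}$$

Both are convex polynomials in $\mathbf U$ of degree at most two, with uniformly bounded coefficients. By (6), $\ell(\mathbf U,\mathbf z_t)-\ell(\mathbf U_{t-1},\mathbf z_t)\le h_t(\mathbf U)$. Integrating over $\mathbf z_t$ gives

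$$f(\mathbf U)-f(\mathbf U_{t-1})\le\bar h_t(\mathbf U)\qquad\text{for all }\mathbf U\in\mathbb R^{n\times r}. \tag{10}$$

Since (10) holds for all $\mathbf U$ at once, it may be evaluated at a point that depends on future data.

**Lemma 1.** *(Window inequality): For all $1\le t\le T$,*

$$\frac12\sum_{i=1}^t\|\mathbf P_i(\mathbf U_T-\mathbf U_t)\mathbf w_i\|^2+\sum_{i=t+1}^Th_i(\mathbf U_T)\le0. \tag{11}$$

*Proof Sketch.* The minimum of $R+h_1+\dots+h_t$ over $\mathcal C$ is nonincreasing in $t$. See Appendix VII-B. □

**Lemma 2.** *(No sudden increase of the loss): For each fixed $k\ge1$, there are uniformly bounded random variables $\delta_t\to0$ such that*

$$f(\mathbf U_{t+j})\le f(\mathbf U_t)+\mathbb E_t[\delta_t]\qquad(t\ge1,\ 0\le j\le k). \tag{12}$$

*Proof Sketch.* By (11), a late move can be large only in directions that the samples hardly detect. See Appendix VII-C. □

**Lemma 3.** *(Convergence of the expected loss): The sequence $f(\mathbf U_t)$ converges almost surely to a limit $L$.*

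*Proof Sketch.* The running average of the loss, started at any time $t$, is nonincreasing up to summable errors. By Lemma 2 it starts not much above $f(\mathbf U_t)$, while its limit does not depend on $t$. See Appendix VII-D. □

The convergence of the surrogate and empirical values, an intermediate step in [1], now follows from the theorem. Both corollaries are proved in Appendix VII-F.

**Corollary 1.** *Almost surely $g_t(\mathbf U_t)\to L$. If $\mathcal Y$ is bounded, then also $f_t(\mathbf U_t)\to L$.*

**Corollary 2.** *(Variants):*

*(a) Theorem 1 holds if (6) is solved only to within $c/\sqrt t$ in value.*

*(b) Theorem 1 holds if $R$ is replaced by $R/t$ at time $t$, the scaling used in [1, Algorithm 1].*

*(c) Suppose $\mathcal C$ is closed but not convex. Almost surely there is a set of times of density one along which $f(\mathbf U_t)$ converges. Every limit point along this set minimizes over $\mathcal C$ a convex quadratic that lies above $f$ and touches $f$ at that point.*

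## V. Examples

In all examples $n=2$, $r=1$ and $\mathcal Y=[-\omega,\omega]\times\{\|\mathbf s\|_\infty<1\}$. We write $\mathbf U=(u_1,u_2)$ and start from $\mathbf U_0=(1,0)$. The parameter $\gamma\in(0,1)$ may be arbitrarily small, so the assumptions of [1] hold, including slow variation. Problem (6) is convex here, and the stated solutions satisfy its first-order conditions.

### A. A Single Limit Need Not Exist

**Example 1.** Let $\omega=1$, $\rho=8$, $\mathbf P_t=\operatorname{diag}(1,0)$ and $\mathbf x_t=(1,0)$. Take $R=\frac\alpha2\|\cdot\|_{2,\infty}^2$ with $\alpha\ge0$, and $\mathcal C=\mathbb R^2$ or $[-1,1]^2$.

While $0<u_1\le1$, (6) gives $(w_t,\mathbf s_t)=(1,\mathbf 0)$. Thus $g_t(\mathbf U)=(u_1-1)^2$, which is not strongly convex, and

$$\mathbf U_t=\frac{2t}{2t+\alpha}\Big(1,\ \sin\big(\gamma\log(1+t)\big)\Big)$$

solves (7) for every $t\ge1$. The limit points fill the segment $\{1\}\times[-1,1]$.

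This example uses ties in (7). We do not know whether the particular recursion (8) always has a single limit. The argument of [1] does not address this question either.

### B. A Fixed Forgetting Factor

**Example 2.** Weight the $i$-th term of (4) by $\lambda^{t-i}$, with $0<\lambda<1$. Let $\omega=1$, $\rho=8$, $R=0$, $\mathcal C=[-1,1]^2$ and $\mathbf P_t=\mathbf I$. Let $\mathbf x_t=(4,\pm\gamma)$, with independent fair signs.

Near the segment $\{1\}\times[-\gamma,\gamma]$, (6) gives $(1,\mathbf 0)$, so $f(\mathbf U)=(u_1-4)^2+u_2^2+\gamma^2$ there. By induction $\mathbf U_t=(1,\theta_t)$, where $\theta_t$ is the weighted mean of the second coordinates of the data.

After $k$ consecutive plus signs, $\theta_t\ge\gamma(1-2\lambda^k)$. Almost surely arbitrarily long runs occur, so the nonstationary point $(1,\gamma)$ is a limit point.

### C. Deleting the Flagged Entries

**Example 3.** Let $\omega=2$, $\rho=1$, $\mathcal C=\mathbb R^2$, $\mathbf P_t=\mathbf I$ and $\mathbf x_t=(1,1)$. At $\mathbf U=(1,v)$ with $v$ small, (6) gives $w=1+v/2$ and $\mathbf s=(0,\frac12-vw)$. Hence $f(1,v)=\frac34-v-\frac{v^2}4$, and $\mathbf U_0$ is not stationary.

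At $\mathbf U_0$ the second entry is flagged as an outlier. The pseudocode of [1] deletes it, so the second row is not updated. It then refits $w$ to the first entry with zero residual, so the first row is not updated either. Thus $\mathbf U_t=\mathbf U_0$ for all $t$, whatever the step size and forgetting factor.

## VI. Conclusions

The convergence guarantee for PETRELS-ADMM follows from the window inequality (11). Its second sum makes running averages of the expected loss almost monotone, and its first sum rules out sudden increases. Together these facts replace the empirical process, quasi-martingale and strong convexity steps of the usual proof.

## VII. Appendix

### A. Technical Propositions

We use two standard facts.

**Proposition 1.** *Let $\xi_i$ be uniformly bounded random elements of a finite-dimensional normed space, with $\xi_i$ determined by $\mathbf z_1,\dots,\mathbf z_i$ and $\mathbb E_{i-1}[\xi_i]=0$. Let $\varepsilon_{t,k}$ be the norm of $\frac1k\sum_{i=t+1}^{t+k}\xi_i$. Then $\mathbb E_t[\varepsilon_{t,k}]\le c/\sqrt k$, and for each $t$, $\varepsilon_{t,k}\to0$ almost surely as $k\to\infty$.*

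*Proof.* We may take the norm to be Euclidean. Orthogonality gives $\mathbb E_t[\varepsilon_{t,k}^2]\le c/k$, which proves the first claim. It also gives $\sum_j\varepsilon_{t,j^2}^2<\infty$ almost surely. Between $k=j^2$ and $k=(j+1)^2$ the sum of the $\xi_i$ changes by $\mathcal O(j)$, so the second claim follows. □

**Proposition 2.** *(Dominated convergence for conditional expectations; [14], [15, Theorem 4.6.10]): If $X_t$ are uniformly bounded measurable functions of the whole data stream and $X_t\to X$ almost surely, then $\mathbb E_t[X_t]\to X$ almost surely.*

From now on, $\varepsilon_{t,k}$ refers to $\xi_i=\bar h_i-h_i$, in the space of polynomials of degree at most two with the norm $\max_{\mathcal B}|\cdot|$.

### B. Proof of Lemma 1

Put $G_t=R+h_1+\dots+h_t$. It differs from $tg_t+R$ by a constant, so $\mathbf U_t$ minimizes it over $\mathcal C$. Since $h_i(\mathbf U_{i-1})=0$,

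$$G_i(\mathbf U_i)\le G_i(\mathbf U_{i-1})=G_{i-1}(\mathbf U_{i-1})\qquad(i\ge2).$$

Let $S=\sum_{i\le t}\|\mathbf P_i(\mathbf U_T-\mathbf U_t)\mathbf w_i\|^2$. Convexity of $\mathcal C$ and $R$, with the parallelogram law, gives

$$G_t(\mathbf U_t)\le G_t\Big(\frac{\mathbf U_t+\mathbf U_T}2\Big)\le\frac{G_t(\mathbf U_t)+G_t(\mathbf U_T)}2-\frac S4.$$

Hence $G_T(\mathbf U_T)\le G_t(\mathbf U_t)\le G_t(\mathbf U_T)-S/2$, which is (11). □

### C. Proof of Lemma 2

Let the constant $M$ bound all $|h_i|$ on $\mathcal B$, and put

$$\mathcal D_t=\Big\{\mathbf D\in\mathcal B-\mathcal B:\ \sum_{i=1}^t\|\mathbf P_i\mathbf D\mathbf w_i\|^2\le2kM\Big\}.$$

These compact sets decrease with $t$, and $\mathcal D_t$ is determined by $\mathbf z_1,\dots,\mathbf z_t$. Expanding the square in (9) gives, for every $\mathbf D\in\mathcal D_t$,

$$h_{t+1}(\mathbf U_t+\mathbf D)\le c\max_{\mathbf D'\in\mathcal D_t}\|\mathbf P_{t+1}\mathbf D'\mathbf w_{t+1}\|=:\delta_t.$$

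Integrating over $\mathbf z_{t+1}$ and using (10), we get $f(\mathbf U_t+\mathbf D)\le f(\mathbf U_t)+\mathbb E_t[\delta_t]$ for all $\mathbf D\in\mathcal D_t$ at once. By (11), $\mathbf U_{t+j}-\mathbf U_t\in\mathcal D_t$ for $0\le j\le k$. This proves (12).

The $\delta_t$ are uniformly bounded. To see that they tend to zero, fix a realization and let $\mathbf D_t$ attain the maximum. Every subsequence has a further subsequence along which $\mathbf D_t$ tends to some $\mathbf D$. This $\mathbf D$ lies in every $\mathcal D_t$, so $\sum_{i\ge1}\|\mathbf P_i\mathbf D\mathbf w_i\|^2<\infty$. Along that subsequence,

$$\delta_t\le c\|\mathbf P_{t+1}\mathbf D\mathbf w_{t+1}\|+c\|\mathbf D_t-\mathbf D\|\to0.\qquad\square$$

### D. Proof of Lemma 3

Put

$$a_{t,k}=\frac1k\sum_{j=0}^{k-1}f(\mathbf U_{t+j}),\qquad L=\limsup_{k\to\infty}a_{t,k}.$$

Since $f$ is bounded on $\mathcal B$, $L$ is bounded and does not depend on $t$.

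Evaluate (10) at $\mathbf U_{t+k}$ for the indices $t+1,\dots,t+k$, and average. By (11),

$$f(\mathbf U_{t+k})-a_{t,k}\le\frac1k\sum_{i=t+1}^{t+k}h_i(\mathbf U_{t+k})+\varepsilon_{t,k}\le\varepsilon_{t,k}. \tag{13}$$

Taking $t=1$ and $k\to\infty$ gives $\limsup_t f(\mathbf U_t)\le L$ almost surely.

The left side of (13) equals $(k+1)(a_{t,k+1}-a_{t,k})$. Fix $k$, sum these increments from $k$ onward, and apply Lemma 2:

$$L\le a_{t,k}+\sum_{j\ge k}\frac{\varepsilon_{t,j}}{j+1}\le f(\mathbf U_t)+\mathbb E_t[\delta_t]+\sum_{j\ge k}\frac{\varepsilon_{t,j}}{j+1}.$$

Applying $\mathbb E_t$ and Proposition 1 gives

$$\mathbb E_t[L-\delta_t]\le f(\mathbf U_t)+c\sum_{j\ge k}j^{-3/2}.$$

By Proposition 2, the left side tends to $L$ almost surely as $t\to\infty$. Letting $k\to\infty$ afterwards gives $L\le\liminf_t f(\mathbf U_t)$. □

### E. Proof of Theorem 1

Fix a realization for which $f(\mathbf U_t)\to L$ and $\varepsilon_{1,k}\to0$. Let $\mathbf U_T\to\mathbf V$ along a subsequence, so that $\mathbf V\in\mathcal C$.

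As an infimum of continuous functions, $\ell(\cdot,\mathbf z)$ is upper semicontinuous. It is also bounded on $\mathcal B$, uniformly in $\mathbf z$. Fatou's lemma therefore gives $L\le f(\mathbf V)$.

Pass to a further subsequence along which $\frac1{T-1}\sum_{i=2}^Th_i$ converges coefficientwise to a convex polynomial $h$ of degree at most two. The averages of the $\bar h_i$ have the same limit, because $\varepsilon_{1,T-1}\to0$. Three inequalities pass to the limit:

- Averaging (10) gives $f(\mathbf U)-L\le h(\mathbf U)$ for all $\mathbf U$.
- Inequality (11) with $t=1$ gives $h(\mathbf V)\le0$.
- Dividing $G_T(\mathbf U_T)\le G_T(\mathbf U)$ by $T-1$ gives $h(\mathbf V)\le h(\mathbf U)$ for all $\mathbf U\in\mathcal C$.

The first two, with $L\le f(\mathbf V)$, yield

$$f(\mathbf U)-f(\mathbf V)\le f(\mathbf U)-L\le h(\mathbf U)\le h(\mathbf U)-h(\mathbf V)\qquad\text{for all }\mathbf U. \tag{14}$$

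So $\boldsymbol\Gamma=\nabla h(\mathbf V)$ satisfies the first condition in (5). It satisfies the second because $\mathbf V$ minimizes $h$ over the convex set $\mathcal C$. Thus $\mathbf V$ is stationary. The last assertion follows because a bounded sequence approaches the set of its limit points. □

### F. Proofs of the Corollaries

*Corollary 1.* Write

$$g_t(\mathbf U_t)=\frac1t\sum_{i=1}^t\ell(\mathbf U_{i-1},\mathbf z_i)+\frac1t\sum_{i=1}^th_i(\mathbf U_t).$$

The first average tends to $L$, by Lemma 3 and Proposition 1 applied to $\ell(\mathbf U_{i-1},\mathbf z_i)-f(\mathbf U_{i-1})$. Every limit point of the second has the form $h(\mathbf V)$, which is zero by (14) at $\mathbf U=\mathbf V$.

If $\mathcal Y$ is bounded, the functions $\ell(\cdot,\mathbf z)$ are uniformly Lipschitz on $\mathcal B$. The strong law on a countable dense subset then gives $f_t\to f$ uniformly on $\mathcal B$. □

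*Corollary 2.* (a) The right side of (10) gains $c/\sqrt t$. This adds at most $2c/\sqrt k$ to the bound in (13) and $c/\sqrt t$ to $\delta_t$. It vanishes in the averages of Appendix VII-E.

(b) With $G_t=R/t+h_1+\dots+h_t$, the proof of Lemma 1 gives (11) with right side $b=\max_{\mathcal B}R$. Replace $2kM$ by $2kM+2b$ in $\mathcal D_t$, and add $b/k$ to the bound in (13). The rest is unchanged.

(c) Without convexity we still have $G_T(\mathbf U_T)\le G_t(\mathbf U_t)\le G_t(\mathbf U_T)$. So the second sum in (11) is nonpositive, and (13) holds. Since $\sum_k\varepsilon_{1,k}/(k+1)<\infty$ almost surely, the bounded sequence $a_{1,k}$ has summable upward increments and converges to $L$.

Together with $\limsup_t f(\mathbf U_t)\le L$, this gives $\frac1T\sum_{t\le T}|f(\mathbf U_t)-L|\to0$. Hence $f(\mathbf U_t)\to L$ along a set of density one. For limit points along this set, the argument of Appendix VII-E shows that $L+h$ is the required quadratic. □
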